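# Learning to Offload to a Fallible Server without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hierarchical inference* (HI), a device either classifies a sample itself or pays to offload it to a server. Existing regret guarantees treat the server's answer as the true label, and Agarwal et al. (2026) leave the removal of this assumption open. We study a server with unknown false-positive and false-negative rates, which may vary with the sample, and a device that never sees a true label. We determine the minimax regret up to a factor $\log^2 T$ and attain it with one adaptive algorithm. The algorithm measures the server's errors by offloading the samples on which the device is *most* confident.

When such samples are common and the error rates are constant, server errors raise the optimal regret from $\sqrt T$ to $T^{2/3}$ in general, and from $T^{1/3}$ to $\sqrt T$ under a standard margin condition. Buying true labels would not improve these rates. Two-threshold policies remain optimal for an oracle but can be polynomially suboptimal for learning. We also give conditions, tight up to constant factors, under which logarithmic regret survives.

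## 1. Introduction

Hierarchical inference pairs a small classifier on a device with a larger one on a server. The device looks at its own confidence score and either answers or offloads at a cost. The reliability of each score is unknown at deployment, so the offloading rule must be learned from the server's replies. When false positives and false negatives have different penalties, the best rule offloads the scores between two thresholds (Moothedath et al., 2026). Agarwal et al. (2026) learn this rule with $O(\log T)$ regret when there are finitely many scores.

These guarantees define the truth as whatever the server says. A real server makes mistakes, and even a few change the best rule substantially. Take the costs used in the experiments of Agarwal et al. (2026) and a server that errs on 5% of each class. A device that trusts this server offloads when the probability of the reply 1 lies in $(0.30,0.57)$. The correct range is $(0.36,0.51)$. If a positive fraction of samples falls in the difference, the regret is linear.

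The obstacle is that the device sees only disagreements between two unreliable classifiers and cannot usually tell which is at fault. The extreme scores are an exception. If the local model is almost always right there, then disagreements there are the server's errors. But these are the samples for which offloading is least useful, and they may be rare. What, then, does it cost to learn the right rule with no ground truth? *This paper determines that cost.*

### 1.1. Contributions

We describe the optimal offline policy for a fallible server (Section 3) and propose HI-Audit (Section 4). Its regret bound holds for every score distribution and every monotone calibration function (Theorem 5.1). Together with a lower bound that applies around any instance with constant error rates (Theorem 6.1), it gives the minimax regret (Theorem 5.3).

Two exponents govern the answer. Scores within $s$ of a decision boundary have probability $O(s^\alpha)$. For each class, scores at which that class has probability at least $1-s$ have probability $\Omega(s^\beta)$. With constant server error rates, the regret is $T^{1-(1+\alpha)/d}$ up to logarithms, where $d$ is as follows.

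| Setting | $d$ | Regret at $\alpha=\beta=1$ |
|---|---|---|
| Perfect server (for comparison) | $2+\alpha$ | $T^{1/3}$ |
| Fallible server, optimal | $2+\max\{1+\alpha,\beta\}$ | $T^{1/2}$ |
| Fallible server, two-threshold learners (lower bound) | $2+(1+\alpha)+\beta$ | $T^{3/5}$ |

Theorem 5.3 also gives the optimal dependence on the size of the server's errors and on how much they vary with the score.

**Remark 1.1 (Technical Novelty).** Optimism about the server fails, because a perfect server is always consistent with the data (Lemma 3.3). For the same reason, the device cannot tell how accurate its estimates of the server are. HI-Audit is instead pessimistic about the server. It buys more information only after enough samples have arrived whose decisions that information could change.

### 1.2. Related Work

**Online learning for hierarchical inference.** Al-Atat et al. (2024), Chattopadhyay et al. (2025), Moothedath et al. (2026) and Agarwal et al. (2026) state their guarantees with the server's answer as the label. Saketos et al. (2026) likewise assume a correct expert. Online learning-to-defer allows fallible experts but uses feedback on true outcomes or losses (Duy et al., 2026; Montreuil et al., 2026).

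**Unsupervised sensor selection.** Hanawal et al. (2017) and Verma et al. (2020) learn cascades without labels under *weak dominance*. For two classifiers, that condition says that comparing the disagreement rate with the price gives the right decision. Our concern is the case where it does not.

**Label noise.** Identifying noise rates from the extremes of a regression function goes back to Scott et al. (2013) and Menon et al. (2015). The closest statistical work is Reeve and Kabán (2019), who find the minimax rates for batch classification. Our estimator (5) adapts theirs. Our dependence on $\beta$ parallels their threshold phenomenon, and our hard instances use their idea of changing the noise rate while barely changing the noisy regression function. Their noisy labels are free, so the cost of acquiring them does not arise.

**Other tools.** Confidence bounds from local averages of a monotone function appear in Dümbgen (2003) and, for bandits, in Chatterjee and Sen (2021). The margin condition is due to Mammen and Tsybakov (1999). Our budget rule uses the rent-or-buy principle (Karlin et al., 1988). The rate $T^{2/3}$ is familiar from partial monitoring games in which information requires a clearly suboptimal action (Bartók et al., 2014).

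## 2. System Model and Problem Formulation

We keep the actions and feedback of Agarwal et al. (2026) and drop the assumption that the server is right.

**Per-sample decision.** In round $t\le T$, where $T\ge2$, a sample has score $\phi_t$, true label $y_t\in\{0,1\}$ and server answer $z_t\in\{0,1\}$. These triples are i.i.d. The score has an unknown law $\mu$ on a known set $\Phi\subseteq[0,1]$, which may be infinite. The device sees $\phi_t$ and chooses $D_t\in\{0,1,\mathrm{off}\}$.

Actions 0 and 1 output that class and reveal nothing. Offloading outputs $z_t$, costs $\Gamma_t\in[0,1]$, and reveals $z_t$ and $\Gamma_t$. The $\Gamma_t$ are i.i.d., independent of the samples, with unknown mean $\gamma$. The label $y_t$ is never revealed.

**Calibration function.** The function $f(\phi)=\mathrm P\{y_t=1\mid\phi_t=\phi\}$ is unknown and non-decreasing. We call scores with $f$ near 0 or 1 *anchors*, and measure their frequency by
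$$\tau(s)=\min\big\{\mu\{f\le s\},\ \mu\{f\ge1-s\}\big\}.$$

**Server errors.** The rates $\rho_c(\phi)=\mathrm P\{z_t\ne c\mid y_t=c,\phi_t=\phi\}$ are unknown functions, bounded by a known $\rho\le1/4$. Fix $a,b\in[0,\rho]$ and $\lambda\in[0,\rho]$ such that
$$|\rho_0(\phi)-a|\le\lambda,\qquad|\rho_1(\phi)-b|\le\lambda\qquad\text{for all }\phi.\tag{1}$$
Such a triple always exists, and the device does not know it. The case $\lambda=0$ is class-conditional noise, and $\rho=0$ is a perfect server.

**Costs.** A false positive costs $\delta_1\in(0,1]$ and a false negative costs $\delta_{-1}\in(0,1]$, whichever model made it. The expected costs at score $\phi$, with $f=f(\phi)$, are
$$L(0,\phi)=\delta_{-1}f,\qquad L(1,\phi)=\delta_1(1-f),$$
$$L(\mathrm{off},\phi)=\gamma+\delta_1\rho_0(\phi)(1-f)+\delta_{-1}\rho_1(\phi)f.$$
Let $h=\delta_1\delta_{-1}/(\delta_1+\delta_{-1})$. We assume $\gamma\le h+4\rho$. This covers the whole range $\gamma\le h$ in which a perfect server is worth using, and it is no restriction if one takes $\rho=1/4$.

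**Regret.** With $r(d,\phi)=L(d,\phi)-\min_{d'}L(d',\phi)$, the regret against a fully informed oracle is
$$R_T=\mathbb E\sum_{t\le T}r(D_t,\phi_t).$$

**Notation.** A *dyadic* number is one of $1,\frac12,\frac14,\dots$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\delta_1,\delta_{-1}$ and, where they occur, the class parameters $\alpha,\beta,A$. We set $K=9/\min\{\delta_1,\delta_{-1}\}^2$.

## 3. Optimal Offline Policy

The device cannot estimate $f$ directly, so we express the oracle's policy through
$$g(\phi)=a+(1-a-b)f(\phi).$$
This function is non-decreasing, and by (1) it is within $\lambda$ of $\mathrm P\{z_t=1\mid\phi_t=\phi\}$. Define
$$p_c=\frac{\delta_1}{\delta_1+\delta_{-1}},\qquad p_l'=\frac{\gamma+\delta_1a}{\delta_{-1}(1-b)+\delta_1a},\qquad p_u'=\frac{\delta_1(1-a)-\gamma}{\delta_1(1-a)+\delta_{-1}b}.$$
Let $p_l=\min\{p_l',p_c\}$ and $p_u=\max\{p_u',p_c\}$. The thresholds are
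$$\theta_i=\Theta_i(a,b,\gamma):=a+(1-a-b)p_i,\qquad i\in\{l,u\}.\tag{2}$$

**Lemma 3.1 (Thresholds).** *On $[0,\frac14]^2\times[0,1]$, both maps $\Theta_i$ are $K$-Lipschitz in the maximum norm, and $\Theta_l$ increases in $a$ at rate at least $2/K$. We have $\theta_l\le\theta_u$, strictly if and only if $\gamma<(1-a-b)h$.*

Server errors thus lower the highest useful offloading cost from $h$ to $(1-a-b)h$. Write $\sigma=(\gamma-(1-a-b)h)_+$ for the excess. Since $h\le1/2$, we have $\sigma\le5\rho$.

Let $I_0=(-\infty,\theta_l]$, $I_{\rm off}=[\theta_l,\theta_u]$ and $I_1=[\theta_u,\infty)$. The *gap* of a score and the *margin function* are
$$\Delta(\phi)=\min_i|g(\phi)-\theta_i|,\qquad M(s)=\mu\{\Delta\le s\}.$$

**Lemma 3.2 (Two-Threshold Structure).** *For every action $d$ and score $\phi$,*
$$\tfrac1K\operatorname{dist}(g(\phi),I_d)-\lambda\ \le\ r(d,\phi)\ \le\ 4\operatorname{dist}(g(\phi),I_d)+\lambda+\sigma\mathbf 1\{d=\mathrm{off}\}.\tag{3}$$
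*If $\Delta(\phi)>K\lambda$, the action with $g(\phi)\in I_d$ is optimal.*

For $\lambda=0$ the oracle therefore still uses two thresholds. Their positions now depend on $a$ and $b$, and the next lemma shows that this dependence cannot be ignored.

**Lemma 3.3 (Cost of Trusting the Server).** *Let $\lambda=0$. The instance with a perfect server and calibration function $g$ produces the same observations as the given instance. If the two have no common optimal action on a set of scores of positive probability, then any policy with sublinear regret on one has linear regret on the other.*

## 4. Our Algorithm: HI-Audit

The algorithm runs in stages $j=0,1,\dots$, and stage $j$ aims at accuracy $\varepsilon_j=2^{-j}$. Put $\Lambda=4\ln(2T)$, $H=\min\{|\Phi|,\Lambda\}$, and
$$n(s)=\frac{\Lambda(\rho+s)}{s^2},\qquad n_j=\lceil n(\varepsilon_j)\rceil,\qquad q_j=\frac{\varepsilon_j}{\rho+\varepsilon_j}.\tag{4}$$
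Halving $s$ multiplies $n(s)$ by a factor between 2 and 4.

**Confidence intervals.** A *window* $W$ is the set of all earlier offloaded rounds with scores in some interval, provided that this set is non-empty. Let $\bar z_W$ be its mean server answer and $w_W=\sqrt{\Lambda/|W|}$. The server's error rates are estimated by
$$\hat a=\min\Big\{\rho,\min_W\big(\sqrt{\bar z_W}+w_W\big)^2\Big\},\qquad\hat b=\min\Big\{\rho,\min_W\big(\sqrt{1-\bar z_W}+w_W\big)^2\Big\}.\tag{5}$$
Let $\hat\gamma$ be the mean observed offloading cost. Before the first offload, $\hat a=\hat b=\rho$ and $\hat\gamma=0$. Set $\hat\theta_i=\Theta_i(\hat a,\hat b,\hat\gamma)$. In stage $j$, we say that a score $\phi$ is

- *below* $\hat\theta_i$ if some window with all scores $\ge\phi$ has $\bar z_W+(K+1)w_W+14K\varepsilon_j<\hat\theta_i$;
- *above* $\hat\theta_i$ if some window with all scores $\le\phi$ has $\bar z_W-(K+1)w_W-14K\varepsilon_j>\hat\theta_i$;
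- a *close call* for $\hat\theta_i$ if it is neither.

**Design principle.** An *audit* is an offload of an extreme score, made to improve (5). Audits are expensive, and they help only if samples fall near a threshold. Each close call in stage $j$ is therefore treated as a loss of $\varepsilon_j$. When these losses add up to the order of the stage's audit budget, $Hn_j$, the algorithm moves to a more accurate stage. Close calls are offloaded only with probability $q_j$, because the server may not be worth its price at any score.

**Decision rule.** Before seeing $\phi_t$, toss a coin $\xi_t\sim\mathrm{Bernoulli}(q_j)$. Apply the first rule that fits.

1. *Audit.* Offload if fewer than $n_j$ earlier offloads have score $\le\phi_t$, or fewer than $n_j$ have score $\ge\phi_t$.
2. *Close call.* If $\phi_t$ is a close call for $\hat\theta_i$ (take $i=l$ if both apply), offload when $\xi_t=1$. When $\xi_t=0$, choose 0 if $i=l$ and 1 if $i=u$.
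3. *Clear round.* Choose 0 if $\phi_t$ is below $\hat\theta_l$. Otherwise choose 1 if it is above $\hat\theta_u$. Otherwise offload.

**Algorithm 1** HI-Audit

```
Require: score set Φ, penalties δ₁ and δ₋₁, error bound ρ, horizon T
j ← 0, count ← 0
for t = 1, ..., T do
    compute the estimates (5) and the estimated thresholds
    toss ξ_t, receive φ_t, and choose D_t by rules 1–3
    if D_t = off then store (φ_t, z_t, Γ_t)
    if φ_t was a close call (audited or not) then count ← count + 1
    if count ≥ H·n_j / ε_j then j ← j + 1, count ← 0
end for
```

## 5. Regret Analysis

**Theorem 5.1.** *On every instance, for every dyadic $\varepsilon\ge\lambda$, HI-Audit satisfies*
$$R_T\ \lesssim\ H\,n(\varepsilon)\ +\ T\varepsilon\,M(64K\varepsilon)\ +\sum_{\substack{s\text{ dyadic}\\ \varepsilon\le s<\rho}}s\,M(64Ks)\,\min\Big\{T,\frac{n(s)}{\tau(s)}\Big\}.\tag{6}$$

The first term pays for the information needed to reach accuracy $\varepsilon$. The second counts the mistakes that remain at that accuracy. The third counts the mistakes made while waiting for anchors to arrive. In particular, $R_T=o(T)$ whenever $\lambda=0$ and $\tau(s)>0$ for all $s>0$.

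*Proof sketch.* When the estimates (5) are as accurate as the current stage requires, clear rounds have no regret. When they are not, the algorithm is waiting for anchors, and $\tau$ bounds the wait. A record-counting argument bounds both the audits and the close calls far from a threshold. Finally, any stage more accurate than $\varepsilon$ is paid for by earlier close calls, which we have already bounded. Appendices A and B.2 give the full proof. □

**Corollary 5.2 (Logarithmic Regret).** *Let $\Phi$ be finite and let every score have gap at least $\Delta>0$. Suppose that $\lambda\le\Delta/(128K)$ and $\tau_0:=\tau(\Delta/(128K))>0$. Then*
$$R_T\lesssim\Big(\frac{|\Phi|}{\Delta}+\frac{|\Phi|\rho}{\Delta^2}+\frac{\rho}{\tau_0\Delta}\Big)\log T.$$

For $\alpha,\beta\ge0$, let $\mathcal P(\alpha,\beta,\rho,\lambda)$ be the class of instances on $\Phi=[0,1]$ that satisfy (1) for some $a,b$, together with
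$$M(s)\le As^\alpha,\qquad\tau(s)\ge s^\beta/A\qquad(0<s\le1).$$
Here $A$ is any constant that is large enough in terms of $\delta_1,\delta_{-1},\alpha,\beta$.

**Theorem 5.3 (Minimax Regret).** *For all $T\ge2$ and $0\le\lambda\le\rho\le1/4$, let*
$$\varepsilon_*=\max\Big\{T^{-\frac1{2+\alpha}},\ \ (\rho/T)^{\frac1{3+\alpha}},\ \ \min\big\{\rho,(\rho/T)^{\frac1{2+\beta}}\big\},\ \ \lambda\Big\}.$$
*Then*
$$T\varepsilon_*^{1+\alpha}\ \lesssim\ \inf_{\text{policies}}\ \sup_{\mathcal P(\alpha,\beta,\rho,\lambda)}R_T\ \lesssim\ T\varepsilon_*^{1+\alpha}\log^2T.$$
*HI-Audit attains the upper bound without knowing $\alpha$, $\beta$, $\lambda$ or $A$.*

**Remark 5.4.** The four terms correspond to locating the thresholds, paying for audits, waiting for anchors, and the variation in the server's errors that no policy can identify. For $\lambda=0$ and $\beta\le1+\alpha$, the rate is $\sqrt T+\rho^{1/3}T^{2/3}$ at $\alpha=0$ and $T^{1/3}+\sqrt{\rho T}$ at $\alpha=1$.

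## 6. Lower Bounds

The need for audits is not confined to special instances. The next theorem builds, around a given instance, two neighbors that can be told apart only by offloading anchors.

**Theorem 6.1 (Local Lower Bound).** *Take any instance with $\lambda=0$ and any $0<\varepsilon\le\min\{a/2,\rho-a\}$. Let $S=\{f\le2\varepsilon\}$ and $B=\{|g-\theta_l|\le\varepsilon/K\}\setminus S$. There are instances $P_\pm$ with the same score law and channel, constant error rates $(a\pm\varepsilon,b)$, $|f_\pm-f|\le2\varepsilon$ and $\tau_\pm(2s)\ge\tau(s)$, such that every policy has*
$$R_T(P_+)+R_T(P_-)\ \ge\ \gamma N+\frac{T\varepsilon\,\mu(B)}{2K^2}\exp\Big(-\frac{11\varepsilon^2N}{a}\Big).\tag{7}$$
*Here $N$ is its expected number of offloads of scores in $S$ under $P_+$.*

Call a policy an *interval policy* if in each round, before seeing the score, it picks an interval and offloads exactly the scores in it. The interval may be random and may depend on the past. This includes every learner that plays a pair of score thresholds in each round.

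**Theorem 6.2 (Consequences).**

*(a) Every interval policy has worst-case regret $\gtrsim T\min\{\rho,(\rho/T)^{1/(3+\alpha+\beta)}\}^{1+\alpha}$ on $\mathcal P(\alpha,\beta,\rho,0)$.*

*(b) Let $\lambda=0$ and $\beta\le1+\alpha$. The lower bound of Theorem 5.3 persists if, after acting, the device may pay a fixed positive price to see $(y_t,z_t)$. The constant then depends on the price.*

*(c) Let $\Delta\le c\rho$ for a small enough constant $c>0$. Among instances that satisfy the hypotheses of Corollary 5.2 with $|\Phi|=5$ and $\tau_0\ge1/5$, every policy has worst-case regret $\gtrsim(\rho/\Delta^2)\ln(T\Delta^3/\rho)$. The worst-case regret becomes $\gtrsim\Delta T$ if the hypothesis on $\lambda$ is weakened to $\lambda\le K\Delta$, or if the hypothesis on $\tau$ is weakened to $\tau(2K\Delta)\ge1/5$.*

By (a), interval policies are polynomially suboptimal for any fixed $\rho>0$ and $\beta>0$. By (b), frequent anchors give the same rate as paid ground truth, up to logarithms. By (c), both hypotheses of Corollary 5.2 and its factor $\rho/\Delta^2$ are tight up to constants.

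## 7. Conclusions

A device can learn to use a fallible server without ever seeing a true label, provided that it sometimes offloads the samples it is surest about. We determined the cost of doing so up to a factor $\log^2T$. This includes the linear loss that is unavoidable when the server's error rates vary with the score. Our results are theoretical and assume i.i.d. samples and a known bound on the server's error rates. Closing the logarithmic gap and treating more than two classes remain open.

## A. Detailed Proofs for Regret Analysis

This appendix proves the four lemmas behind Theorem 5.1. At the start of round $t$, let $J_t$ be the stage, $O_t$ the number of earlier offloads, and $e_t=\max\{|\hat a-a|,|\hat b-b|\}$. Note that $e_t\le\rho$.

For a window $W$ with smallest score $x$ and largest score $x'$, put
$$\underline g_W=\max\{0,g(x)-\lambda\},\qquad\overline g_W=\min\{1,g(x')+\lambda\}.$$
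Let $G_t$ be the event that $|\hat\gamma-\gamma|\le\sqrt{\Lambda/O_t}$ and that
$$\psi(\underline g_W)-w_W\le\psi(\bar z_W)\le\psi(\overline g_W)+w_W$$
for every window and each of $\psi(v)=v,\ \sqrt v,\ -\sqrt{1-v}$. This event is determined before round $t$.

**Lemma A.1 (Confidence Bound Validity).** *$\mathrm P(G_t^c)\le1/T$ for every $t\le T$.*

*Proof.* Let $X$ be the mean of $k$ independent Bernoulli$(p)$ variables. By Chernoff's bound, the event $\{X>p,\ \mathrm{kl}(X,p)>\Lambda/k\}$ has probability at most $e^{-\Lambda}$, and likewise with $X<p$. For each of the three functions, $\mathrm{kl}(X,p)\ge(\psi(X)-\psi(p))^2$. This follows from Pinsker's inequality and the fact that relative entropy dominates the squared Hellinger distance.

Condition on all $T$ scores, and realize $z_t=\mathbf 1\{U_t\le\mathrm P(z_t=1\mid\phi_t)\}$ with i.i.d. uniform $U_t$. Fix two of the scores, $x\le x'$, and $k\le T$. The decision $D_t$ does not depend on $U_t$ or later variables. So the $U_t$ of the first $k$ offloads with scores in $[x,x']$ are i.i.d. uniform, if we pad with fresh variables when there are fewer than $k$.

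A window of size $k$ with extreme scores $x,x'$ consists of exactly these rounds. Its mean therefore lies between two Bernoulli means with parameters $\underline g_W$ and $\overline g_W$. A union bound gives failure probability at most $2T^3e^{-\Lambda}=1/(8T)$. The observed costs are i.i.d. for the same reason, and Hoeffding's inequality adds at most $2Te^{-2\Lambda}$. □

**Lemma A.2 (Waiting for Anchors).** *For dyadic $s\ge\lambda$, the expected number of rounds in which $G_t$ holds, $\varepsilon_{J_t}\le s$ and $e_t>12s$ is at most $2\lceil n(s)\rceil/\tau(s)$.*

*Proof.* On $G_t$, every window has $(\sqrt{\bar z_W}+w_W)^2\ge\underline g_W\ge a-\lambda$. Hence $\hat a\ge a-\lambda$.

Suppose that at least $k=\lceil n(s)\rceil$ earlier offloads have scores in $\{f\le s\}$. They form a window with $\overline g_W\le a+2s$ and $w_W^2\le s^2/(\rho+s)$. Thus
$$\hat a\le\big(\sqrt{\overline g_W}+2w_W\big)^2\le a+2s+4\sqrt2\,s+4s\le a+12s.$$

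Once $\varepsilon_{J_t}\le s$, rule 1 offloads every score in $\{f\le s\}$ unless $k$ earlier offloads already lie in that set. So the supposition holds after $k$ further arrivals in the set, which take at most $k/\tau(s)$ rounds in expectation. The same argument applies to $\hat b$ and $\{f\ge1-s\}$. □

Now fix the dyadic $\varepsilon\ge\lambda$ of Theorem 5.1. Let $\eta_t$ be the smallest dyadic number that is at least $\max\{\varepsilon,\varepsilon_{J_t},e_t/12\}$. It is determined before round $t$ and measures the accuracy actually available in that round.

**Lemma A.3 (Accuracy of the Tests).** *On $G_t$, the following hold for $i\in\{l,u\}$.*

*(a) If $\phi$ is below $\hat\theta_i$, then $g(\phi)-\theta_i<13K\eta_t-14K\varepsilon_{J_t}$. If $\phi$ is above $\hat\theta_i$, the same bound holds for $\theta_i-g(\phi)$.*

*(b) Let $s\ge\eta_t$ and $S=\{g<\theta_i-32Ks\}$. If $\phi\in S$ and at least $\Lambda/s^2$ earlier offloads have scores in $S\cap[\phi,1]$, then $\phi$ is below $\hat\theta_i$. The mirror statement holds for $\{g>\theta_i+32Ks\}$.*

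*Proof.* Every window has $|W|\le O_t$, so Lemma 3.1 gives $|\hat\theta_i-\theta_i|\le12K\eta_t+Kw_W$.

For (a), let $W$ witness that $\phi$ is below $\hat\theta_i$. Since $\lambda\le\eta_t$,
$$g(\phi)\le\bar z_W+w_W+\lambda<\hat\theta_i-Kw_W-14K\varepsilon_{J_t}+\lambda\le\theta_i+13K\eta_t-14K\varepsilon_{J_t}.$$

For (b), the stated offloads form a window with $w_W\le s$ and $\bar z_W\le\theta_i-32Ks+2s$. Hence
$$\bar z_W+(K+1)w_W+14K\varepsilon_{J_t}\le\theta_i-(17K-3)s<\theta_i-13Ks\le\hat\theta_i.$$
The other directions are symmetric. □

**Lemma A.4 (Record Count).** *Fix a set $S$ of scores and an integer $k\ge1$. Let $E_t\subseteq S$ be chosen before $\phi_t$ is drawn, and call round $t$ a hit if $\phi_t\in E_t$. Suppose that for every $x\in E_t$, the set $E_t$ contains $S\cap[x,1]$ and fewer than $k$ earlier hits have score $\ge x$. Then the expected number of hits is at most $kH$. If $E_t$ is empty outside stage $j$, the bound improves to $kH\pi_j$, where $\pi_j$ is the probability that stage $j$ is reached. The mirror statements also hold.*

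*Proof.* Each score is hit at most $k$ times, which gives the bound $k|\Phi|$.

For the other bound, let $x_t$ be the $k$-th largest score among earlier hits and $m_t=\mu(S\cap(x_t,1])$. Set $m_t=1$ while there are fewer than $k$ hits. Then $m_t$ is non-increasing and $\mu(E_t)\le m_t$.

Consider the rounds with $2^{-i-1}<m_t\le2^{-i}$. Given a hit, $\phi_t$ has law $\mu$ conditioned on $E_t$. With probability at least $1/2$ it is at least a fixed median of that law, and then
$$\mu(S\cap(\phi_t,1])=\mu(E_t\cap(\phi_t,1])\le2^{-i-1}.$$
After $k$ such hits, $m_t\le2^{-i-1}$. So these rounds contain at most $2k$ hits in expectation. The rounds with $m_t\le1/T$ contain at most one hit in expectation. The total is at most $2k\lceil\log_2T\rceil+1\le k\Lambda$.

For the stage version, condition on the history at the start of stage $j$. Later scores are still i.i.d. □

## B. Proofs

### B.1. Proofs of Lemmas 3.1–3.3

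Write $\delta=\min\{\delta_1,\delta_{-1}\}$. Let $k_l,k_u$ be the denominators of $p_l',p_u'$, both of which lie in $[3\delta/4,2]$. Let $\bar L$ and $\bar r$ denote costs and regrets when the error rates are exactly $a,b$. Direct calculation gives
$$\begin{aligned}\bar L(0)-\bar L(\mathrm{off})&=k_l(f-p_l'),\\ \bar L(1)-\bar L(\mathrm{off})&=k_u(p_u'-f),\\ \bar L(0)-\bar L(1)&=(\delta_1+\delta_{-1})(f-p_c).\end{aligned}\tag{8}$$
At $f=p_c$, the first two expressions both equal $(1-a-b)h-\gamma$.

**Lemma 3.1.** By the last observation, $p_l'<p_c<p_u'$ if $\gamma<(1-a-b)h$, and $p_l=p_u=p_c$ otherwise.

We have $|p_i'|\le5/(3\delta)$. The numerator and denominator of $p_i'$ each have gradient of $\ell_1$-norm at most 2. So $p_i'$, and hence $p_i$, has Lipschitz constant at most $(2+2\cdot\frac5{3\delta})\frac4{3\delta}\le8/\delta^2$. Since $p_i\in[0,1]$, formula (2) adds at most 1 to this constant.

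The value $p_l$ is non-decreasing in $a$. Indeed, $p_l'$ increases in $a$ if $\gamma<\delta_{-1}(1-b)$, and otherwise $p_l=p_c$ for all $a$. So $\Theta_l$ increases in $a$ at rate at least $1-p_c\ge\delta/2\ge2/K$. □

**Lemma 3.2.** By (8), $\bar r(0)=0$ for $f\le p_l$, $\bar r(1)=0$ for $f\ge p_u$, and $\bar r(\mathrm{off})=\sigma$ on $[p_l,p_u]$. Each $\bar r(d)$ is 2-Lipschitz in $f$. Outside the range just given for $d$, one of the identities (8) shows that $\bar r(d)$ is at least $3\delta/4\ge1/K$ times the distance from $f$ to that range.

Distances in $g$ are distances in $f$ multiplied by $1-a-b\in[\frac12,1]$. Passing from $\bar L$ to $L$ changes only the cost of offloading, by at most $\lambda$. This proves (3). If $\Delta(\phi)>K\lambda$, then (3) gives positive regret to the two actions with $g(\phi)\notin I_d$, so the third is optimal. □

**Lemma 3.3.** In both instances the server answers 1 with probability $g(\phi)$, so the policy's actions have the same law. Let $r'$ be the regret function of the second instance. The two regrets sum to at least $T\,\mathbb E\min_d[r(d,\phi)+r'(d,\phi)]$, and this expectation is positive. □

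### B.2. Proof of Theorem 5.1

The regret of a round is at most 2. By Lemma A.1, rounds in which $G_t$ fails contribute at most 2 in total.

Call round $t$ *charged* if $G_t$ holds, $\Delta(\phi_t)\le32K\eta_t$, and either $\phi_t$ is a close call or $\eta_t>\varepsilon_{J_t}$. Define
$$Q=\mathbb E\sum_{t\text{ charged}}\eta_t,\qquad Z=H\sum_jn_j\pi_j.$$
We first show that $R_T\lesssim Q+Z+n(\varepsilon)$, and then bound $Z$ and $Q$.

**Audits.** Apply Lemma A.4, with $S=\Phi$ and $k=n_j$, to each of the two conditions in rule 1. Stage $j$ has at most $2Hn_j\pi_j$ audits in expectation. Audits therefore contribute at most $4Z$.

**Clear rounds.** In a clear round the score is below or above each threshold. Suppose that $G_t$ holds and the round is not charged. Then $\eta_t=\varepsilon_{J_t}$ or $\Delta(\phi_t)>32K\eta_t$. In both cases Lemma A.3(a) shows that "below" implies $g(\phi_t)<\theta_i$, that "above" implies $g(\phi_t)>\theta_i$, and that $\Delta(\phi_t)>K\lambda$. The action is optimal by Lemma 3.2.

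In a charged clear round, Lemma A.3(a) gives $\operatorname{dist}(g(\phi_t),I_{D_t})\le13K\eta_t$. By (3), the regret is at most $53K\eta_t+\sigma\mathbf 1\{D_t=\mathrm{off}\}$.

If such a round is offloaded, its score is above $\hat\theta_l$ but not above $\hat\theta_u$. Hence $\hat\theta_l<\hat\theta_u$, which means $\hat\gamma<(1-\hat a-\hat b)h$. It follows that $\sigma\le\sqrt{\Lambda/O_t}+12\eta_t$. So either $\sigma\le24\eta_t$, or else $\sigma>24\varepsilon$ and $1\le O_t<4\Lambda/\sigma^2$. At most $4\Lambda/\sigma^2$ offloads are of the second kind, and their $\sigma$ terms total at most $4\Lambda/\sigma\le n(\varepsilon)$. Clear rounds thus contribute $\lesssim Q+n(\varepsilon)$.

**Close calls.** Let $G_t$ hold, and let $\phi_t$ be a close call for $\hat\theta_i$, with $i$ chosen as in rule 2. Both actions available in that rule have $\theta_i\in I_d$. Also $q_{J_t}\sigma\le5\varepsilon_{J_t}$. Averaging (3) over the coin, the regret under rule 2 is at most
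$$4|g(\phi_t)-\theta_i|+6\eta_t.$$

Say that the close call is *tight* if $|g(\phi_t)-\theta_i|\le32K\eta_t$. Tight close calls are charged, so they contribute $\lesssim Q$. Any other close call is *loose at scale $s$* for the dyadic $s\ge\eta_t$ with $32Ks<|g(\phi_t)-\theta_i|\le64Ks$. Its regret under rule 2 is $\lesssim s$. Let $X_t(s)$ indicate a loose close call at scale $s$, whether audited or not.

Fix $i$ and $s$, and let $S=\{g<\theta_i-32Ks\}$. When $G_t$ holds, $\eta_t\le s$ and $\xi_t=1$, let $E_t$ be the set of scores in $S$ that are not below $\hat\theta_i$. Otherwise let $E_t$ be empty. The hypotheses of Lemma A.4 hold with $k=\lceil\Lambda/s^2\rceil$:

- By the definition of "below", $E_t$ is closed upwards in $S$.
- By Lemma A.3(a), no score in $S$ is above $\hat\theta_i$. So every hit is a close call and is offloaded.
- By Lemma A.3(b), each $x\in E_t$ has fewer than $k$ earlier offloads in $S\cap[x,1]$.

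Summing over both thresholds and both sides, and averaging over the coin, gives
$$\mathbb E\sum_tq_{J_t}X_t(s)\le\frac{8H\Lambda}{s^2},\qquad\mathbb E\sum_{t:J_t=j}q_jX_t(s)\le\frac{8H\Lambda\pi_j}{s^2}.\tag{9}$$
By the second bound, loose close calls contribute
$$\lesssim\ \sum_j\sum_{\text{dyadic }s\ge\varepsilon_j}\frac{H\Lambda\pi_j}{s\,q_j}\ \le\ 2H\sum_jn(\varepsilon_j)\pi_j\ \le\ 2Z.$$

**Bounding $Z$.** Stages with $\varepsilon_j\ge\varepsilon$ contribute $\lesssim Hn(\varepsilon)$. Reaching stage $j+1$ requires at least $Hn_j/\varepsilon_j$ close calls in stage $j$, and $n_{j+1}\le4n_j$. The remaining stages therefore contribute at most
$$4\,\mathbb E\sum_t\varepsilon_{J_t}\mathbf 1\{\phi_t\text{ is a close call}\}.$$
In this sum, rounds where $G_t$ fails give at most 1, and tight close calls give at most $Q$. A loose close call at scale $s$ has $s\ge\varepsilon$ and $\varepsilon_{J_t}=q_{J_t}(\rho+\varepsilon_{J_t})\le q_{J_t}(\rho+s)$. By the first bound in (9), loose close calls give at most $\sum_{s\ge\varepsilon}8Hn(s)\le16Hn(\varepsilon)$. Hence $Z\lesssim Hn(\varepsilon)+Q$.

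**Bounding $Q$.** Recall that $\eta_t$ and $G_t$ are determined before $\phi_t$ is drawn. There are three cases.

1. Charged rounds with $\eta_t=\varepsilon$ contribute at most $T\varepsilon M(32K\varepsilon)$.
2. Charged rounds with $\eta_t=\varepsilon_{J_t}>\varepsilon$ are close calls. Stage $j$ has at most $\lceil Hn_j/\varepsilon_j\rceil$ close calls, so these rounds contribute at most $\sum_{j:\varepsilon_j>\varepsilon}2Hn_j\lesssim Hn(\varepsilon)$.
3. Otherwise $\eta_t=2s$ for a dyadic $s\ge\max\{\varepsilon,\varepsilon_{J_t}\}$. Minimality of $\eta_t$ gives $e_t>12s$, and so $s<\rho$. By Lemma A.2, the expected number of such rounds with $G_t$ is at most $\min\{T,2\lceil n(s)\rceil/\tau(s)\}$. Each is charged with conditional probability at most $M(64Ks)$, and then contributes $2s$.

These are the three terms of (6). □

### B.3. Proofs of Corollary 5.2 and the Upper Bound in Theorem 5.3

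For the corollary, take the dyadic $\varepsilon\in[\Delta/(128K),\Delta/(64K))$. Then $M(64K\varepsilon)=0$ and $H\le|\Phi|$. The sum in (6) is at most $\sum_{s\ge\varepsilon}2\Lambda\rho/(s\tau_0)\le4\Lambda\rho/(\varepsilon\tau_0)$.

For the theorem, take the dyadic $\varepsilon\in[\varepsilon_*,2\varepsilon_*)$. Then
$$Hn(\varepsilon)\le\Lambda^2(1/\varepsilon+\rho/\varepsilon^2)\le2\Lambda^2T\varepsilon^{1+\alpha},$$
and the second term of (6) is $\lesssim T\varepsilon^{1+\alpha}$.

The sum is empty unless $\varepsilon<\rho$. In that case the definition of $\varepsilon_*$ gives $\rho/T\le\varepsilon^{2+\nu}$, where $\nu=\max\{\beta,1+\alpha\}$. The term indexed by $s$ is $\lesssim\Lambda\rho s^{\alpha-1-\nu}$, and this exponent is at most $-2$. The sum is therefore $\lesssim\Lambda\rho\varepsilon^{\alpha-1-\nu}\le\Lambda T\varepsilon^{1+\alpha}$. □

### B.4. Proof of Theorem 6.1

We use the Bretagnolle–Huber inequality: $\mathrm P(E)+\mathrm P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathrm P\|\mathrm P')}$ for any event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

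**Construction.** On $S$, set $f_\pm=0$. Outside $S$, set
$$f_\pm=\frac{g-(a\pm\varepsilon)}{1-(a\pm\varepsilon)-b},$$
so that $g_\pm=g$ there. Outside $S$ we have $a+\varepsilon<g\le1-b$. Hence $f_\pm$ takes values in $[0,1]$ and is non-decreasing.

Outside $S$ we also have $|f_\pm-f|\le2\varepsilon(1-f)$. It follows that everywhere $|f_\pm-f|\le2\varepsilon$, $f_\pm\le2f$ and $1-f_\pm\le2(1-f)$. This gives $\tau_\pm(2s)\ge\tau(s)$.

**Information.** The two instances produce different observations only when a score in $S$ is offloaded. By the chain rule and the inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the relative entropy between the two laws of the history is at most
$$N\,\mathrm{kl}(a+\varepsilon,a-\varepsilon)\le\frac{4\varepsilon^2N}{(a/2)(3/4)}\le\frac{11\varepsilon^2N}a.$$

**Regret.** Under $P_+$, every offload in $S$ has regret at least $\gamma$, because $f_+=0$ there.

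By Lemma 3.1, $\theta_l^+\ge\theta_l+2\varepsilon/K$ and $\theta_l^-\le\theta_l-2\varepsilon/K$. Take a score in $B$. By (3), every action other than 0 has regret at least $\varepsilon/K^2$ under $P_+$, and action 0 has regret at least $\varepsilon/K^2$ under $P_-$. The score $\phi_t$ is independent of the past, so for each $\phi\in B$,
$$\mathrm P_+\{D_t\ne0\mid\phi_t=\phi\}+\mathrm P_-\{D_t=0\mid\phi_t=\phi\}\ge\tfrac12e^{-11\varepsilon^2N/a}.$$
Integrate over $B$, sum over $t$, and add the regret on the disjoint set $S$. This gives (7). □

### B.5. Proof of the Lower Bound in Theorem 5.3

**Base instance.** Let $\Gamma_t\equiv\gamma=h/4$, $b=0$, $f(\phi)=\phi$ and $p_0=\gamma/\delta_{-1}$. For every $a\in[0,\frac14]$ we have $p_l\ge p_0$ and $1-p_u\ge\gamma/\delta_1$. By (8), both $p_c-p_l$ and $p_u-p_c$ are at least $h/4$.

Let $V\in[0,1]$ satisfy $\mathrm P\{V\le s\}=s^\beta$, with $V=0$ if $\beta=0$. Given $\varepsilon$, define the score law as follows.

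| Score | $p_0V/2$ | $p_0/2$ | $p_l$ | $p_c$ | $1$ |
|---|---|---|---|---|---|
| Probability | $1/5$ | $1/5$ | $\varepsilon^\alpha/5$ | $1/5$ | $(2-\varepsilon^\alpha)/5$ |

Then $\tau(s)\ge s^\beta/5$, and every score in the support except $p_l$ has gap $\gtrsim1$.

Suppose that $\rho>0$. Take $a=\rho/2$ and $\varepsilon\le c_0\rho$ for a small constant $c_0$, and form $P_\pm$ as in Theorem 6.1. This moves $g$ by at most $3\varepsilon$ and each threshold by at most $K\varepsilon$. In $P_\pm$, the atom at $p_l$ has gap at least $2\varepsilon/K$, and all other scores in the support still have gap $\gtrsim1$. So $M_\pm(s)\le As^\alpha$ and $\tau_\pm(s)\ge s^\beta/A$ for $A$ large enough, and both instances are in the class.

Since $p_l\in B$, inequality (7) becomes
$$R_T(P_+)+R_T(P_-)\gtrsim N+T\varepsilon^{1+\alpha}e^{-22\varepsilon^2N/\rho},\qquad\text{with }\mu(S)\lesssim\varepsilon^\beta.\tag{10}$$
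We now obtain regret $\gtrsim T\varepsilon^{1+\alpha}$ for each term of $\varepsilon_*$. When $\rho=0$, only the first term is needed.

**First term.** Use the base instance with $a=0$ and $\varepsilon=c_0T^{-1/(2+\alpha)}$, so that $p_l=p_0$. Change $f(p_0)$ to $p_0-\varepsilon$ or to $p_0+\varepsilon$, keep $f$ on the rest of the support, and extend it monotonically. Both instances are in the class, and their optimal actions at $p_0$ differ, with gap $\varepsilon$. Even if every label is revealed, the relative entropy of the histories is $\lesssim T\varepsilon^\alpha\cdot\varepsilon^2\le1$. The last step of B.4 gives the claim.

**Second term.** If $(\rho/T)^{1/(3+\alpha)}>\rho$, then $\rho<T^{-1/(2+\alpha)}$ and this term is smaller than the first. Otherwise take $\varepsilon=c_0(\rho/T)^{1/(3+\alpha)}$ in (10). Either $N\ge T\varepsilon^{1+\alpha}$ or $\varepsilon^2N/\rho\le1$.

**Third term.** Take $\varepsilon=c_0\min\{\rho,(\rho/T)^{1/(2+\beta)}\}$ in (10). Since $N\le T\mu(S)$, we have $\varepsilon^2N/\rho\lesssim T\varepsilon^{2+\beta}/\rho\le1$.

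**Fourth term.** For $\lambda>0$, take $\varepsilon=c_0\lambda$. In $P_-$, raise the false-positive rate on $S$ from $a-\varepsilon$ to $a+\varepsilon$. Condition (1) holds with the pair $(a-\varepsilon,0)$, because $2\varepsilon\le\lambda$. The costs on $B$ are unchanged, and the two instances now produce identical observations. The last step of B.4 applies with relative entropy zero. □

### B.6. Proof of Theorem 6.2

**(a)** Take $\varepsilon=c_0\min\{\rho,(\rho/T)^{1/(3+\alpha+\beta)}\}$ in (10). Let $Y$ be the expected number of rounds, under $P_+$, in which the chosen interval meets $S$. Then $N\le Y\mu(S)\lesssim Y\varepsilon^\beta$.

An interval that meets $S$ either omits $p_c$ or contains $p_0/2$. In both cases it mishandles a score of probability $1/5$ and gap $\gtrsim1$, so $R_T(P_+)\gtrsim Y$. If $Y\ge T\varepsilon^{1+\alpha}$, we are done. Otherwise $\varepsilon^2N/\rho\lesssim T\varepsilon^{3+\alpha+\beta}/\rho\le1$, and (10) applies.

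**(b)** Under these hypotheses, $\varepsilon_*$ is the larger of its first two terms. The argument for the first term already allows every label to be revealed.

For the second term, use the pair built with $V=0$, which belongs to the class for every $\beta$. At the scores 0 and 1 we have $f_+=f_-$. At the other three scores, $f_\pm$ are bounded away from 0 and 1 and differ by at most $4\varepsilon$. Each purchase therefore adds at most
$$\mathrm{kl}(f_+,f_-)+\mathrm{kl}(a+\varepsilon,a-\varepsilon)\lesssim\varepsilon^2/\rho$$
to the relative entropy, at a constant cost. So (10) holds, with different constants, when $N$ also counts purchases. The argument for the second term is then unchanged.

**(c)** Use the pair with $\alpha=\beta=0$ and $\varepsilon=K\Delta/2$. It has five equally likely scores, all with gap at least $\Delta$, and $f_\pm(0)=0$ and $f_\pm(1)=1$. For $x,y>0$ and $N\ge0$ we have $N+ye^{-N/x}\ge x\ln(y/x)$. Applying this to (10) with $x=\rho/(22\varepsilon^2)$ and $y=T\varepsilon$ gives the logarithmic bound.

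For the linear bounds, modify $P_-$ at the score 0 in one of two ways:

- Raise its false-positive rate there to $a+\varepsilon$. This needs only $\lambda=2\varepsilon=K\Delta$.
- Keep the error rates constant and set $f_-(0)=2\varepsilon/(1-a+\varepsilon)\le2K\Delta$.

In both cases the gaps remain at least $\Delta$, and the server answers 1 at the score 0 with probability $a+\varepsilon$. The modified instance is then indistinguishable from $P_+$, and the last step of B.4 gives regret $\gtrsim\Delta T$. □
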